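# Online Budgeted Matching with Bids That Are Small on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Online Budgeted Matching (OBM) are usually stated in terms of the largest bid-to-budget ratio. When bids are indivisible, one bid equal to a budget reduces every deterministic guarantee of this kind to zero. We ask instead for a fraction $f(s)$ of each bid that the offline solution uses, where $s$ is that bid's own ratio to its budget. We characterize all nonincreasing functions $f$ that a deterministic algorithm can attain. A parameter-free algorithm attains $f(s)=e^{-s}-1/e$. Among deterministic guarantees that keep $1-1/e$ on small bids, this is optimal at every $s$, even against integral offline solutions. We then determine the optimal deterministic competitive ratio against the offline linear program when the bids of the optimum have *average* ratio at most $\bar\kappa$. It is $1-\bar\kappa/W(e\bar\kappa)$, where $W$ is the Lambert function. We also solve both problems under Fractional Last Matching (FLM). There the optimal function is $\ln(1+s)/s-1/e$, and the ratio $1/2$ can be beaten exactly when $\bar\kappa<\sqrt6-2$.

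## 1 Introduction

In OBM, queries arrive one at a time and are assigned to offline nodes, which pay their bids out of fixed budgets. The problem models the sale of advertisements and the placement of virtual machines (VMs) on servers. Call the ratio of a bid to its bidder's budget the *size* of the bid. Deterministic guarantees typically rest on one of two assumptions about sizes.

- *Small bids.* If all sizes tend to zero, the optimal competitive ratio is $1-1/e$ [2].
- *Bounded bids.* Yang, Li, Wierman and Ren [1] assume that all sizes are at most $\kappa$ and that a bid must be paid in full. Their meta algorithm `MetaAd` has a positive ratio for every $\kappa<1$. They also show that no deterministic algorithm exceeds $1-\kappa$.

Both assumptions concern the single largest bid. One VM that would fill one minor server gives $\kappa=1$, even if the optimum never uses that placement. The upper bound $1-\kappa$ shows that large bids can be lost, but leaves open what happens to the rest of the market. We therefore ask:

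> Must a few large bids spoil the guarantee on all the others? What competitive ratio is possible if the bids of the optimum are only small on average?

Discounting bids by the remaining budget, as in [1, 2], does not solve this problem. Every such algorithm can be held to a ratio arbitrarily close to $1/2$ by one large bid that the optimum does not use (Proposition 4.1).

**Contributions:** We design a meta algorithm, `SizeAd`, whose score depends on the size of the bid as well as on the remaining budget. It attains every nonincreasing per-bid guarantee that any deterministic algorithm attains (Theorem 4.2). Its simplest instance gives a bid $w$, from a node with budget $B$ of which $b$ remains, the score

$$w\left(e^{-w/B}-e^{-b/B}\right).$$

This rule earns a fraction $e^{-s}-1/e$ of every offline bid of size $s$, and no value of this function can be raised without giving up $1-1/e$ on small bids (Theorem 4.4). Other instances achieve the exact optimal ratio for each average size $\bar\kappa$ (Theorem 4.5). At $\bar\kappa=0.1$ this ratio is $0.542$, with no restriction on the largest bid. Discarding large bids and applying a guarantee in terms of $\kappa$ yields less than $0.35$. Theorems 4.6 and 4.7 give the corresponding exact results with FLM, where a node may pay its remaining budget for a bid it cannot afford.

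## 2 Related Work

Kalyanasundaram and Pruhs [4] found the optimal deterministic ratio when all sizes equal $1/k$. Albers and Schubert [6] extended it to unequal capacities, in terms of the smallest capacity. Mehta et al. [2] solved the small-bid case, and Buchbinder, Jain and Naor [3] gave a primal-dual algorithm whose ratio depends on $\kappa$. The closest work to ours is [1]. All of these results depend on the largest size. We know of no earlier guarantee in terms of the individual or average sizes of the offline bids.

Randomized algorithms have constant ratios for unrestricted sizes. With FLM, Huang, Zhang and Zhang [7] first beat $1/2$, treating large and small bids separately, and Huang et al. [8] recently reached $0.530$. Panigrahi and Zhang [9] showed that $1-1/e$ is impossible. Without FLM, Ma, Simchi-Levi and Zhao [10] placed the randomized ratio between $1/4$ and $0.461$. These guarantees do not improve when large bids are rare.

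We use several known tools. Our dual fitting follows [3, 5], and recursion (7) is a size-dependent form of the dual update in [3]. Scores of the form "reward minus a function of the load" appear in Ma and Simchi-Levi [11]. Our adversary is built from stages like those in [4]. The tightness proofs of Theorems 4.4 and 4.6 perturb an instance on which $1-1/e$ leaves no slack. Similar reasoning gives the uniqueness of the small-bid discounting function [12] and the hardness result in [9].

## 3 Problem Formulation

Each offline node $u\in\mathcal U$ has a known budget $B_u>0$. At round $t=1,\dots,V$, a query reveals bids $w_{u,t}\in[0,B_u]$, with sizes $s_{u,t}=w_{u,t}/B_u$. Only positive bids count as edges, and sums over $(u,t)$ range over edges. Let $b_{u,t}$ be the remaining budget after round $t$, and let $\ell_{u,t}=1-b_{u,t}/B_u$ be the *load*.

The algorithm either skips the query or matches it to a neighbor $u$ with $w_{u,t}\le b_{u,t-1}$, which pays $w_{u,t}$. With FLM, it may choose any neighbor, which pays $\min\{w_{u,t},b_{u,t-1}\}$. The total payment is the reward $P$. We assume FLM only in Section 4.5 and Appendix B.

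As in [1], the offline problem is the linear program

$$\max\ P(y):=\sum_{u,t}w_{u,t}y_{u,t}\quad\text{s.t.}\quad \sum_t w_{u,t}y_{u,t}\le B_u\ \ \forall u,\qquad \sum_u y_{u,t}\le1\ \ \forall t,\qquad y\ge0. \tag{1}$$

A feasible $y$ is an *allocation*. It is *integral* if all its entries are 0 or 1. The optimal value is $P^*$, and the competitive ratio on a class of instances is the infimum of $P/P^*$.

**Definition 1 (Profile).** A *profile* is a nonincreasing function $f:(0,1]\to[0,1]$. An algorithm *attains* $f$ if, for every instance and every allocation $y$,

$$P\ \ge\ P_f(y):=\sum_{u,t}f(s_{u,t})\,w_{u,t}\,y_{u,t}.$$

It attains $f$ *against integral allocations* if this holds for every integral $y$.

Profiles include the usual guarantees. An algorithm with ratio $\eta$ for sizes at most $\kappa$, made to ignore larger bids, attains the profile that equals $\eta$ on $(0,\kappa]$ and zero elsewhere.

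**Definition 2 (Average bid-budget ratio).** For an allocation with $P(y)>0$, let

$$\bar\kappa(y)=\frac1{P(y)}\sum_{u,t}s_{u,t}\,w_{u,t}\,y_{u,t}.$$

For $\bar\kappa\in(0,1]$, let $\eta(\bar\kappa)$ be the best deterministic competitive ratio on instances that have an optimal allocation $y$ with $\bar\kappa(y)\le\bar\kappa$.

Averaging over all edges instead would impose no real restriction. Many small bids from one node of negligible budget make that average arbitrarily small.

## 4 `SizeAd`: Meta Algorithm for Per-Bid Guarantees

### 4.1 An Upper Bound for Discounting Algorithms

`MetaAd` [1] selects the available node with the largest positive score $w_{u,t}\,\phi(b_{u,t-1}/B_u)$, for a discounting function $\phi$. This class contains the greedy algorithm and the algorithm of [2].

**Proposition 4.1.** *For every $\phi:[0,1]\to[0,1]$ and every integer $N\ge2$, there is an instance on which `MetaAd` earns at most $P^*/(2-1/N)$, although an optimal allocation uses only bids of size at most $1/N$.*

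The proof is in Appendix A.1. The instance offers a bid that exhausts one node, together with a slightly lower bid from a much richer node.

Another approach is to discard all bids of size above a cutoff $\kappa$ and run an algorithm that has ratio $\eta$ on the rest. Markov's inequality then gives the guarantee $\eta\,(1-\bar\kappa/\kappa)$. However, $\eta\le1-e^{\kappa-1}$, by the instance of Appendix A.6 with $\tau=\kappa$. Whether the cutoff lies above or below $\sqrt{\bar\kappa}$, this guarantee is at most $1-1/e-\Omega(\sqrt{\bar\kappa})$. We will see that the optimal loss is linear in $\bar\kappa$.

### 4.2 Meta Algorithm Design

`SizeAd` takes a target $f$ and a *potential*, which is a nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$.

> **Algorithm 1: `SizeAd`$(f,\varphi)$**
>
> For each arriving query $t$:
>
> 1. Give each neighbor $u$ the score $w_{u,t}\big(f(s_{u,t})-\varphi(\ell_{u,t-1})\big)$.
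> 2. If no score is positive, skip the query.
> 3. Otherwise, match the query to a node with the largest score and update its load.

The potential is the reward already set aside for each unit of a node's budget. The score is the part of the promised amount $f(s_{u,t})w_{u,t}$ that this reserve does not cover.

### 4.3 Competitive Analysis

Our main structural result describes all attainable profiles.

**Theorem 4.2.** *For a profile $f$, the following are equivalent.*

*(a) Some deterministic algorithm attains $f$.*

*(b) Whenever $s_1,\dots,s_m,s\in(0,1]$ satisfy $\sum_i s_i\le1<\sum_i s_i+s$, we have*

$$\sum_{i=1}^m q_is_if(s_i)+q_mf(s)\le1-q_m,\qquad\text{where } q_i=\prod_{j\le i}\frac1{1+s_j}. \tag{2}$$

*(c) There is a potential $\varphi$ such that, for all $\ell\in[0,1]$ and $s\in(0,1]$,*

$$\varphi(\ell+s)-\varphi(\ell)\le s\big(1-f(s)+\varphi(\ell)\big)\qquad\text{if }\ell+s\le1, \tag{3}$$

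$$f(s)\le\varphi(\ell)\qquad\text{if }\ell+s>1. \tag{4}$$

*For every such potential, `SizeAd`$(f,\varphi)$ attains $f$.*

The inequalities (2) are linear in $f$. Hence the attainable profiles form a convex set, even though a deterministic algorithm cannot choose between two others by tossing a coin.

The proof is in Appendix A.3. Each inequality (2) corresponds to an adversary that loads a shrinking set of nodes with bids $s_1,\dots,s_m$ and then offers bids of size $s$, which no longer fit. The algorithmic direction rests on the next lemma.

**Lemma 1 (Conditions for a per-bid guarantee).** *Let $f$ be any real function on $(0,1]$ and let $\varphi$ be a potential. Suppose that each match $(u,t)$ chosen by `SizeAd`$(f,\varphi)$ is allowed and earns at least its score plus $B_u\big(\varphi(\ell_{u,t})-\varphi(\ell_{u,t-1})\big)$. Then $P\ge P_f(y)$ for every allocation $y$. This holds with or without FLM.*

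### 4.4 Optimal Algorithms

Both of our optimal algorithms come from one exponential family, which is verified in Appendix A.4.

**Corollary 4.3.** *For $0<c\le1/2$, `SizeAd`$(f_c,\varphi_c)$ attains $f_c$, where*

$$f_c(s)=\min\{1-s/2,\ ce^{1-s}\}-c,\qquad \varphi_c(\ell)=\min\{ce^\ell,\ 1\}-c.$$

#### 4.4.1 No Loss on Small Bids

The choice $c=1/e$ gives the rule from the introduction.

**Theorem 4.4.** *The algorithm with scores $w_{u,t}\big(e^{-w_{u,t}/B_u}-e^{-b_{u,t-1}/B_u}\big)$ attains*

$$f^*(s)=e^{-s}-1/e.$$

*Conversely, suppose that a deterministic algorithm attains a profile $f$ against integral allocations and that $f(0^+)\ge1-1/e$. Then $f(s)\le f^*(s)$ for every $s\in(0,1]$.*

The proof is in Appendix A.5. Thus large bids need not cost anything on small bids. Once we insist on this, there is no further trade-off between sizes, because one profile dominates all others. An algorithm tuned to a known $\kappa$ can beat $f^*$ at size $\kappa$, but it must then lose on small bids.

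#### 4.4.2 Bounded Average Bid-Budget Ratio

**Theorem 4.5.** *Let $\bar\kappa\in(0,1]$, and let $\tau\in(0,1]$ solve $\tau e^{\tau-1}=\bar\kappa$. Then*

$$\eta(\bar\kappa)=1-e^{\tau-1}=1-\frac{\bar\kappa}{W(e\bar\kappa)}.$$

*The ratio is achieved by `SizeAd`$(f_c,\varphi_c)$ with $c=e^{\tau-1}/(1+\tau)$. More precisely, on every instance and for every allocation $y$ with $P(y)>0$, this algorithm satisfies*

$$P\ge\Big(\eta(\bar\kappa)-\frac{\bar\kappa(y)-\bar\kappa}{1+\tau}\Big)P(y). \tag{5}$$

The proof is in Appendix A.6. By (5), the guarantee degrades only linearly if the true average exceeds the estimate $\bar\kappa$.

Near zero, $\eta(\bar\kappa)=1-1/e-\bar\kappa+O(\bar\kappa^2)$. By Jensen's inequality, the parameter-free algorithm of Theorem 4.4 has ratio at least $e^{-\bar\kappa}-1/e$. It is therefore optimal to first order without knowing $\bar\kappa$.

### 4.5 Extension to OBM with FLM

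Algorithm 1 applies unchanged with FLM, although a bid that does not fit may now have a positive score. Both results below are proved in Appendix B.

**Theorem 4.6.** *With FLM, `SizeAd` with $\varphi(\ell)=e^{\ell-1}-1/e$ and target*

$$f^*_{\rm FLM}(s)=\frac{\ln(1+s)}s-\frac1e$$

*attains this profile. If a deterministic algorithm attains a profile $f$ against integral allocations and $f(0^+)\ge1-1/e$, then $f\le f^*_{\rm FLM}$.*

**Theorem 4.7.** *For $1\le\lambda\le\sqrt6$, let*

$$\xi(\lambda)=1-\frac{\lambda^2-1}{2\lambda}+\frac{(\max\{\lambda-2,0\})^2}{4\lambda}.$$

*With FLM, the optimal deterministic competitive ratio for average bid-budget ratio at most $\bar\kappa$ is*

$$\eta_{\rm FLM}(\bar\kappa)=\max_{1\le\lambda\le\sqrt6}\Big(1-\frac{e^{-\xi(\lambda)}+\bar\kappa/2}{\lambda}\Big)>\frac12\qquad\text{if }0<\bar\kappa<\sqrt6-2,$$

*and $\eta_{\rm FLM}(\bar\kappa)=1/2$ if $\bar\kappa\ge\sqrt6-2$.*

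The function $\ln(1+s)/s=\int_0^1(1+sx)^{-1}dx$ is convex and decreasing. Hence the parameter-free algorithm of Theorem 4.6 has ratio at least $f^*_{\rm FLM}(\bar\kappa)$. Table 1 evaluates the four bounds.

| $\bar\kappa$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| Without FLM, optimal | 0.622 | 0.542 | 0.430 | 0.270 |
| Without FLM, parameter-free | 0.622 | 0.537 | 0.411 | 0.239 |
| With FLM, optimal | 0.628 | 0.595 | 0.550 | 0.500 |
| With FLM, parameter-free | 0.627 | 0.585 | 0.525 | 0.443 |

*Table 1: Guaranteed competitive ratios, rounded. Individual bids may be as large as a budget.*

## 5 Conclusion

The largest bid need not determine the guarantee for OBM. Scores that depend on bid sizes keep the ratio $1-1/e$ on small bids in every instance, and they achieve the optimal deterministic ratio for every average size, with or without FLM.

**Limitations and Future Directions.** All our algorithmic guarantees hold against fractional allocations, and the upper bounds in Theorems 4.4 and 4.6 need only integral ones. The upper bounds in Theorems 4.2, 4.5 and 4.7 use the linear program (1). Theorem 4.5 is also tight against the integral optimum when $1/\tau$ is an integer, but we do not determine that ratio for other $\tau$. Our upper bounds concern deterministic algorithms. We do not know whether a randomized algorithm without FLM can attain, in expectation, a profile with $f(0^+)=1-1/e$ and $f(1)>0$.

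## Appendix A: Proofs for OBM without FLM

### A.1 Proof of Proposition 4.1

Take two nodes with $B_1=1$ and $B_2=N$. On the first query they bid $1$ and $1-1/N$, respectively. Then $N$ queries arrive on which only node 1 bids, each time $1/N$. It is optimal to give the first query to node 2 and the rest to node 1. This earns $2-1/N$ and uses only sizes at most $1/N$.

If $\phi(1)=0$, `MetaAd` earns nothing. Otherwise it exhausts node 1 on the first query and earns $1$. ∎

### A.2 The Adversary

In all remaining hard instances every budget is 1, so bids equal sizes. Since the algorithm is deterministic, we may build the instance adaptively. To *flood* a node with size $s$ is to send $\lceil1/s\rceil$ queries on which it bids $s$ and no other node bids.

**Stages.** A *stage* of size $s$ and level $\theta\in[1/2,1]$ acts on a set $A$ of nodes, all initially unmarked. Let $T$ count the queries sent in the stage. While $sT$ is less than $\theta$ times the number of unmarked nodes, send a query on which exactly the unmarked nodes bid $s$, and mark its recipient if there is one.

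At the end, the marked nodes *survive* and the others *retire*. The next stage acts on the survivors. Each survivor has gained load exactly $s$, and each retired node has gained none. The level is 1 unless stated otherwise.

**Lemma 2.** *At most $|A|/(1+s/\theta)+1$ nodes survive. If $R$ nodes retire, then the stage has at least $\theta R/s$ queries, and every retired node bids on all of them. At level 1, an allocation can fill the budgets of the retired nodes with these queries, and can do so integrally if $1/s$ is an integer.*

*Proof.* Assume $A\neq\emptyset$, and let $j$ nodes be marked just before the last query. At least $j$ queries had been sent by then, so $sj<\theta(|A|-j)$. At most $j+1$ nodes survive, which gives the first claim. The second claim follows from the stopping rule, since retired nodes are never marked. For the third, give each retired node a share $1/(sT)$ of each of the $T$ queries, or give it $1/s$ whole queries. ∎

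**Runs.** When we use runs, the instance starts with $n=N^2$ nodes, and $o(\cdot)$ refers to $N\to\infty$. A *run* of length $x\in[0,1]$ and level $\theta$ consists of $xN+O(1)$ stages of size $1/N$ and level $\theta$.

Suppose that $n'\le n$ nodes enter the run. By Lemma 2, at most $n'(1+\frac1{\theta N})^{-i}+i$ nodes survive its $i$-th stage, and each of them pays $1/N$ in that stage. Summing the geometric series gives

$$\text{survivors}\le n'e^{-x/\theta}+o(n),\qquad \text{reward}\le n'\theta\,(1-e^{-x/\theta})+o(n). \tag{6}$$

**Padding.** Suppose that a construction forces $P\le\rho n+o(n)$ and admits an allocation $y$ that fills every budget with $\bar\kappa(y)\le\bar\kappa+o(1)$, where $\bar\kappa>0$. Then the optimal ratio for average $\bar\kappa$ is at most $\rho$.

To see this, fix $\zeta>0$, include $\lceil\zeta n\rceil$ extra nodes, and flood them with size $1/N$ at the end. The extended allocation fills all budgets, so it is optimal. Its average is at most $\bar\kappa/(1+\zeta)+o(1)$, which is below $\bar\kappa$ for large $N$. The algorithm's ratio is at most $\rho+\zeta+o(1)$. Now let $\zeta\to0$.

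### A.3 Proof of Theorem 4.2

**Proof of Lemma 1.** Let $\beta_t$ be the winning score at round $t$, or zero if the query is skipped. Let $\alpha_u=\varphi(\ell_{u,V})\ge0$. Summing the hypothesis over all matches gives $P\ge\sum_t\beta_t+\sum_uB_u\alpha_u$.

Every score at round $t$ is at most $\beta_t$, and $\varphi$ is nondecreasing. Hence $\beta_t+w_{u,t}\alpha_u\ge f(s_{u,t})w_{u,t}$ on every edge. Multiplying by $y_{u,t}$, summing, and using the constraints of (1) gives $P_f(y)\le\sum_t\beta_t+\sum_uB_u\alpha_u$. ∎

**(c) implies (a).** By (4), every bid with a positive score fits. Multiplying (3) by $B_u$ gives the remaining hypothesis of Lemma 1.

For the other implications, associate with a sequence $s_1,\dots,s_m$ the *values*

$$a_0=0,\qquad a_i=(1+s_i)a_{i-1}+s_i\big(1-f(s_i)\big). \tag{7}$$

They satisfy $0\le a_{i-1}\le a_i$. Multiply (7) by $q_i$ and use $q_is_i=q_{i-1}-q_i$, where $q_0=1$. Summing gives

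$$q_ma_m=1-q_m-\sum_iq_is_if(s_i).$$

Thus (2) says exactly that $f(s)\le a_m$.

**(b) implies (c).** Let $\varphi(\ell)$ be the infimum of the final value over all sequences with sum $\ell$, with $\varphi(0)=0$. Appending $s$ to such sequences gives (3), and (b) gives (4).

Because $f$ is nonincreasing and at most 1, the value $a_i$ is nondecreasing in $s_i$. So cutting a sequence off at a smaller sum, shortening its last remaining term if necessary, cannot increase its final value. Hence $\varphi$ is nondecreasing.

**(a) implies (b).** Suppose that $\sum_is_i\le1<\sum_is_i+s$ and $a_m<f(s)$. We first arrange that

$$f(s_i)>a_{i-1}\quad\text{for all }i. \tag{8}$$

Split every term that violates (8) into pieces of size at most $s$. We show by induction on $i$ that the new value after the $i$-th original term is at most $a_i$, and that the new terms satisfy (8).

For a term that is kept, both claims hold because (7) is increasing in the preceding value. For a term that is split, $f(s_i)\le a_{i-1}$ gives $a_i\ge a_{i-1}+s_i$. Consider a piece $\sigma$ whose preceding value $a$ is at most $a_i$. Then $a\le a_m<f(s)\le f(\sigma)$, so the piece satisfies (8) and raises the value by $\sigma(1+a-f(\sigma))<\sigma$. The values along the pieces therefore stay at most $a_{i-1}+s_i\le a_i$. This completes the induction, so we may assume (8).

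Now start with $n_0$ nodes and play stages of sizes $s_1,\dots,s_m$, with $n_i$ survivors after stage $i$. Flood the last survivors with size $s$. Their load is $\sum_is_i$, so none of these bids fits. By Lemma 2 there is an allocation $y$ with

$$P=\sum_in_is_i,\qquad P_f(y)=\sum_i(n_{i-1}-n_i)f(s_i)+n_mf(s).$$

Put $k_i=n_{i-1}-(1+s_i)n_i$. Lemma 2 gives $k_i\ge-2$. By (7),

$$(n_{i-1}-n_i)f(s_i)-n_is_i=k_i\big(f(s_i)-a_{i-1}\big)+n_{i-1}a_{i-1}-n_ia_i.$$

Summing over $i$,

$$P_f(y)-P=\sum_ik_i\big(f(s_i)-a_{i-1}\big)+n_m\big(f(s)-a_m\big).$$

The coefficients of $k_1,\dots,k_m,n_m$ are positive and independent of $n_0$. These $m+1$ numbers are all at least $-2$. Their maximum tends to infinity with $n_0$, because $n_0=\sum_ik_i/q_{i-1}+n_m/q_m$. So $P_f(y)>P$ for large $n_0$, contradicting (a). ∎

### A.4 Proof of Corollary 4.3

Since $c\le1/2$, the function $f_c$ is a profile. Let $g(\ell)=\min\{ce^\ell,1\}$, so that $\varphi_c=g-c$. We have $g'\le g\le1$ except at one point at most. Hence $g(\ell+x)\le g(\ell)+x$, and

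$$g(\ell+s)-g(\ell)\le\int_0^sg(\ell+x)\,dx\le s\big(g(\ell)+s/2\big).$$

As $f_c(s)\le1-s/2-c$, this gives (3). If $\ell>1-s$, then $f_c(s)+c\le\min\{1,ce^\ell\}$, which gives (4). ∎

### A.5 Proof of Theorem 4.4

By convexity, $e^{-s}\le1-(1-1/e)s\le1-s/2$ on $[0,1]$. So $f_{1/e}=f^*$, and Corollary 4.3 gives the first claim.

For the converse, write $\eta_0=1-1/e$ and suppose that $f(s)>f^*(s)$ for some $s$. Replacing $f$ by $\min\{f,\eta_0\}$, we may assume that $f(0^+)=\eta_0$ and

$$d:=\eta_0-f(s)\in[0,\ 1-e^{-s}).$$

Fix a small $\delta\in(0,s)$, and put $\theta=1-s/2$ and $\gamma=1-e^{-\delta/\theta}$.

**The instance.** Play three runs with $N$ stages in total:

1. a run of length $1-s$, with exactly $\lfloor(1-s)N\rfloor+1$ stages;
2. a run of length $\delta$ at level $\theta$;
3. a run of length $s-\delta$.

Then send each node that retired in the second run one private query with bid $s$. Its load exceeds $1-s$, so the bid does not fit. Finally, flood the last survivors, whose load is 1, with size $1/N$.

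Let $n_1$ and $n_2$ count the survivors of the first and second runs, and put $M=ne^{s-1}$. By (6), we have $n_1\le M+o(n)$, $n_2\le M(1-\gamma)+o(n)$, and

$$P\le n-M+M\theta\gamma+n_2(1-e^{\delta-s})+o(n). \tag{9}$$

**An integral allocation.** Fill the last survivors, and the nodes retired at level 1, with bids of size $1/N$. Next consider a stage of the second run in which $R$ nodes retire. Give $\lceil R/2\rceil$ of them their private query and $\lfloor(1-s)N\rfloor$ queries of the stage. Give the others $N$ queries of the stage each. This uses at most $NR(1-s/2)=\theta NR$ queries of the stage, and Lemma 2 provides that many.

Every node is filled to at least $1-1/N$, and at most $(n_1-n_2)/2+N$ private queries are used. Since $f(1/N)\to\eta_0$,

$$P_f(y)\ge\eta_0n-\frac{sd}2(n_1-n_2)-o(n). \tag{10}$$

**Comparison.** Subtract (10) from (9). The coefficient of $n_1$ is nonnegative. The coefficient of $n_2$ is $1-e^{\delta-s}-sd/2$, which is positive for small $\delta$. We may therefore substitute the upper bounds on $n_1$ and $n_2$. Using $n-\eta_0n=Me^{-s}$, we obtain

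$$P-P_f(y)\le M\,H(\delta)+o(n),\qquad H(\delta)=e^{-s}\big(1-e^{\delta-\delta/\theta}\big)-\frac s2(1-d)\big(1-e^{-\delta/\theta}\big).$$

Here $H(0)=0$ and $H'(0)=\frac s{2\theta}(e^{-s}-1+d)<0$. Taking $\delta$ small and then $N$ large gives $P<P_f(y)$, a contradiction. ∎

### A.6 Proof of Theorem 4.5

**The algorithm.** The number $c=e^{\tau-1}/(1+\tau)$ increases with $\tau$ and equals $1/2$ at $\tau=1$, so Corollary 4.3 applies. We have

$$ce^{1-s}=\frac{e^{\tau-s}}{1+\tau}\ge1-\frac s{1+\tau}\qquad\text{and}\qquad1-\frac s2\ge1-\frac s{1+\tau}.$$

Hence $f_c(s)\ge1-c-s/(1+\tau)$, and

$$P\ge\Big(1-c-\frac{\bar\kappa(y)}{1+\tau}\Big)P(y).$$

Since $c+\bar\kappa/(1+\tau)=e^{\tau-1}$, this is (5) with $1-e^{\tau-1}$ in place of $\eta(\bar\kappa)$.

**The upper bound.** Play a run of $\lfloor(1-\tau)N\rfloor+1$ stages and flood its survivors with size $\tau$. None of these bids fits, so (6) gives $P\le n(1-e^{\tau-1})+o(n)$.

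An allocation fills the retired nodes with size $1/N$ and the survivors with size $\tau$. It can be chosen integral if $1/\tau$ is an integer. There are at most $ne^{\tau-1}+o(n)$ survivors, so its average size is at most $\tau e^{\tau-1}+o(1)=\bar\kappa+o(1)$. Padding gives $\eta(\bar\kappa)\le1-e^{\tau-1}$.

Finally, $\tau e^\tau=e\bar\kappa$ means that $\tau=W(e\bar\kappa)$, and $e^{\tau-1}=\bar\kappa/\tau$. ∎

## Appendix B: `SizeAd` for OBM with FLM

### B.1 Competitive Analysis

Write $\ell'=\min\{1,\ell+s\}$. By Lemma 1, `SizeAd`$(f,\varphi)$ guarantees $P\ge P_f(y)$ whenever

$$s\big(f(s)-\varphi(\ell)\big)+\varphi(\ell')-\varphi(\ell)\le\ell'-\ell\qquad\text{for all }\ell\in[0,1],\ s\in(0,1]. \tag{11}$$

For the upper bounds we change the stages in one respect: if a query is skipped, we mark an arbitrary unmarked node. Exactly $\lceil|A|/(1+s/\theta)\rceil$ nodes then survive. Lemma 2 and padding still apply, and the survivor estimate in (6) becomes an equality up to $o(n)$.

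We *charge* a node $s$ for each stage of size $s$ that it survives. The reward estimate in (6) bounds the charges of a run. A node that has no bids after retiring pays at most its charges, and every node pays at most 1.

### B.2 Proof of Theorem 4.6

**The algorithm.** Condition (11) reads

$$\ln(1+s)-(1+s)e^{\ell-1}+e^{\ell'-1}\le\ell'-\ell.$$

If $\ell'=1$, this is the inequality $\ln z\le z-1$ for $z=(1+s)e^{\ell-1}$. If $\ell\le1-s$, it is $e^{\ell-1}(e^s-1-s)\le s-\ln(1+s)$. The left side increases with $\ell$, and the case $\ell=1-s$ was just proved.

**The upper bound.** Suppose that $f(s)>f^*_{\rm FLM}(s)$, and put $r=\ln(1+s)$. As in Appendix A.5, we may assume that $f(0^+)=\eta_0$ and $d:=\eta_0-f(s)\in[0,1-r/s)$. Fix a small $\delta\in(0,r)$ and put

$$\theta=1-s/2,\qquad\gamma=1-e^{-\delta/\theta},\qquad\mu=\frac\gamma{2+\gamma},\qquad M=ne^{r-1}.$$

The instance has four parts.

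1. Play a run of length $1-r$. It leaves $M+o(n)$ nodes.
2. Send $\lfloor\mu M\rfloor$ queries on which all remaining nodes bid $s$. After each query, remove its recipient, or an arbitrary remaining node if it was skipped.
3. On the nodes still remaining, play a run of length $\delta$ at level $\theta$, followed by a run of length $r-\delta$ at level 1.
4. Flood the removed nodes and the last survivors with size $1/N$.

A removed node pays at most $r+o(1)$ beyond its charges, and a last survivor pays at most $o(1)$ beyond its charges. Therefore

$$P\le n-M+M\Big[\mu r+(1-\mu)\big(\theta\gamma+(1-\gamma)(1-e^{\delta-r})\big)\Big]+o(n).$$

The number of nodes retired at level $\theta$ is $(1-\mu)\gamma M+o(n)=2\mu M+o(n)$. Each of them bids on every query of part 2. Use the integral allocation of Appendix A.5, with the queries of part 2 in place of the private queries, and fill the removed nodes from part 4. All but $o(n)$ of the nodes that need a query of part 2 receive one. Thus

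$$P_f(y)\ge\eta_0n-sd\mu M-o(n).$$

It follows that $P-P_f(y)\le M\,H(\delta)+o(n)$, where

$$H(\delta)=e^{-r}-1+\mu(r+sd)+(1-\mu)\Big(1-\frac s2\gamma-e^{-r}e^{\delta-\delta/\theta}\Big).$$

We have $H(0)=0$. At $\delta=0$, the derivatives of $\gamma$ and $\mu$ are $1/\theta$ and $1/(2\theta)$. So

$$2\theta H'(0)=r+sd-(1+s)(1-e^{-r})=r+sd-s<0.$$

Taking $\delta$ small and then $N$ large gives a contradiction. ∎

### B.3 Proof of Theorem 4.7

**The algorithm.** The pair $f=1/2$, $\varphi(\ell)=\ell/2$ satisfies (11), because $s(1-\ell)\le\min\{s,1-\ell\}$. This recovers the familiar ratio $1/2$ on all instances.

Next fix $\lambda\in[1,\sqrt6]$ and write $\xi=\xi(\lambda)$. This function decreases from $\xi(1)=1$ to $\xi(\sqrt6)=0$. Define

$$g(\ell)=\begin{cases}e^{\ell-\xi}/\lambda,&\ell\le\xi,\\[2pt] \big(1+(1+\ell-\xi)^2\big)/(2\lambda),&\ell\ge\xi.\end{cases}$$

Put $c=g(0)=e^{-\xi}/\lambda$, and take

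$$\varphi=\min\{g,1\}-c,\qquad f(s)=1-c-\frac s{2\lambda}.$$

Once (11) is verified, we obtain the ratio $1-(e^{-\xi}+\bar\kappa/2)/\lambda$.

If $g(\ell)\ge1$, the left side of (11) is negative. So assume that $g(\ell)<1$. The function $g$ is continuously differentiable, with $0<g'\le g$, and $0<g''\le1/\lambda$ on both pieces. For $\ell+s\le1$, Taylor's theorem therefore gives $g(\ell+s)\le(1+s)g(\ell)+s^2/(2\lambda)$, which implies (11). For $\ell+s>1$, it suffices to show that

$$\Phi:=Sg(\ell)+\frac{s^2}{2\lambda}-s-\ell\ge0,\qquad\text{where }S=1+s.$$

We prove this for all $\ell,s\in[0,1]$. The function $\Phi$ is convex in $\ell$, with slope $S/\lambda-1$ at $\ell=\xi$.

*Case 1: $S\ge\lambda$.* Then $\lambda\le2$, and it suffices to consider $\ell\le\xi$. From $e^x\ge1+x$ we get

$$\Phi\ge1-\xi+\ln\frac S\lambda+\frac{s^2}{2\lambda}-s.$$

The right side vanishes at $s=\lambda-1$. Its derivative in $s$ is $s(1/\lambda-1/S)\ge0$. So $\Phi\ge0$.

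*Case 2: $S<\lambda$.* It suffices to consider $\ell\ge\xi$. Put $Z=1+\ell-\xi\le2$ and $\Delta=\max\{\lambda-2,0\}$. Expanding gives

$$2\lambda S\,\Phi=(\lambda-SZ)^2+s(\lambda-S)^2-S\Delta^2/2.$$

This is nonnegative if $\Delta=0$. Otherwise $\lambda-S=\Delta+1-s$, and so

$$2\lambda S\,\Phi\ge(\lambda-SZ)^2+(1-s)\big(2\Delta s-\Delta^2/2\big).$$

If $s\ge\Delta/4$, both terms are nonnegative. If $s<\Delta/4$, then $\lambda-SZ\ge\Delta-2s>0$, and the right side is at least

$$(\Delta-2s)^2+2\Delta s-\Delta^2/2=\Delta^2/2-2\Delta s+4s^2\ge0.$$

This proves (11).

**The upper bound.** For $\lambda\in(1,\sqrt6]$, now set

$$S=\min\{\lambda,2\},\qquad s=S-1,\qquad Z=\lambda/S,\qquad z=Z-1,\qquad q=e^{-\xi}.$$

Play a run of length $\xi$, then a stage of size $z$ (omitted if $z=0$), then a stage of size $s$. Flood the last survivors with size $1/N$. Up to $o(1)$, the fractions of nodes that survive the three steps are $q$, $q/Z$ and $q/\lambda$.

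By Lemma 2, an allocation fills every budget and has average size $K(\lambda)+o(1)$, where

$$K(\lambda)=q\Big(\frac{z^2}Z+\frac{s^2}\lambda\Big).$$

The charges before the last stage total $n(1-q/Z)+o(n)$. Only the last survivors can pay more than these charges, each by at most $1-\xi-z+o(1)$. Hence

$$\frac Pn\le1-\frac qZ+\frac q\lambda(1-\xi-z)+o(1)=1-\frac{q+K(\lambda)/2}\lambda+o(1). \tag{12}$$

The equality in (12) is equivalent to $\xi=1-s-z+(Sz^2+s^2)/(2\lambda)$. This follows by substituting $(s,z)=(\lambda-1,0)$ for $\lambda\le2$, and $(s,z)=(1,\lambda/2-1)$ for $\lambda\ge2$.

The function $K$ is continuous, tends to $0$ as $\lambda\to1$, and has $K(\sqrt6)=\sqrt6-2$. So each $\bar\kappa\in(0,\sqrt6-2]$ equals $K(\lambda)$ for some $\lambda$. By (12) and padding, $\eta_{\rm FLM}(\bar\kappa)$ is at most the term with this $\lambda$ in the stated maximum. Every term is achievable, so $\eta_{\rm FLM}(\bar\kappa)$ equals the maximum.

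For $\lambda=\sqrt6$, the bound (12) is $1/2+o(1)$, and this instance applies to every $\bar\kappa\ge\sqrt6-2$. For smaller $\bar\kappa$, the term with $\lambda=\sqrt6$ exceeds $1/2$. ∎
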